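# Lipschitz Selections of Saddle Points and of Kuhn–Tucker Pairs of Set-Valued Functions

Claude

*Autonomous unpublished manuscript*

Let $E$ be a convex subset of a real vector space and $D\subseteq\mathbb R^m$ a closed convex cone. Let $F:E\to2^{\mathbb R^n}$ be $\mathbb R^n_+$-convex and $G:E\to2^{\mathbb R^m}$ be $D$-convex. We study the problems

$$V-\underset{x\in E}{\text{minimize}}\ F(x),\quad\text{subject to } G(x)\cap(b-D)\neq\varnothing.\tag{$P_b$}$$

We assume that their image sets are closed and that their weighted value functions are uniformly bounded near a given positive weight and near $b=0$. We prove that a Geoffrion efficient value and an exact Kuhn–Tucker multiplier for it can be chosen together as a Lipschitz function of the data, provided that the weight and $b$ may be adjusted by less than $\varepsilon$. The Lipschitz constant has the optimal order $1/\varepsilon$. In general the adjustments can be neither omitted nor chosen continuously. The proof rests on a Lipschitz selection theorem for subgradients of convex–concave functions in finite dimensions. We apply it also to zero-sum games and to the Mond–Weir and Wolfe duals.

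## 1. INTRODUCTION

Consider the problem $(P_0)$. Lin [9] proved a Moreau–Rockafellar theorem for weak subdifferentials of set-valued functions. Under a Slater condition and a connectedness hypothesis, he deduced that a Geoffrion efficient value $y$ has a positive weight $\lambda$ and a multiplier $\beta$ satisfying the Kuhn–Tucker conditions. He then proposed the Mond–Weir and Wolfe duals as a single-valued way of solving the problem.

These are existence theorems. To use them with data known only approximately, one would like to choose $(y,\beta)$ so that an error of size $\delta$ in $F$ and $G$ changes it by $O(\delta)$.

Robinson's strong regularity [12] gives Lipschitz Kuhn–Tucker pairs for smooth programs under second-order and independence conditions; see also [5]. Tanino [14] studied semicontinuity and contingent derivatives of the efficient set of a convex problem. Without regularity conditions, one has to allow a small perturbation of the problem. Attouch and Riahi [1] proved semicontinuity results for Ekeland points, and McLinden [11] carried Ekeland's principle over to minimax problems. The closest results known to us are the parametric variational principles of Georgiev [8] and of Deville and Procházka [4]. These give continuous selections, and [8] includes a parametric Kuhn–Tucker theorem.

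The two usual ways of improving on continuity do not suffice. Quadratic regularization gives only the Hölder exponent $1/2$, as it does for metric projections [3]. Averaging, as in the Steiner point [2, Chap. 9], gives Lipschitz selections of maps with convex values; see [6] for the modern theory. But an average of Kuhn–Tucker pairs belonging to different $(\lambda,b)$ is in general not a Kuhn–Tucker pair.

In this paper we obtain Lipschitz selections without smoothness, strict convexity, uniqueness or growth conditions. Theorem 3.4 assigns to each continuous convex–concave function on a product of Euclidean balls an exact subgradient at some interior point. The assignment is Lipschitz for the uniform norm. Theorem 3.5 deduces that in a finite-dimensional convex–concave game with compact strategy sets, a saddle point of an $\varepsilon$-tilted game can be chosen as a Lipschitz function of the payoff. Theorem 3.6 treats the problems described in the abstract. It shows that each Kuhn–Tucker pair at the given weight and $b=0$ lies on a Lipschitz branch defined on the whole class of problems, along which $\lambda$ and $b$ move by less than $\varepsilon$.

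Our subject is the joint selection of primal and dual variables. The value $y$ and the multiplier $\beta$ must belong to the same $(\lambda,b)$, and Examples 1 and 2 show that this point cannot in general be chosen continuously. The constants depend on the dimension, as Example 3 shows they must. We do not determine their true growth.

The final section gives the corresponding results for the Mond–Weir and Wolfe duals and for the Moreau–Rockafellar theorem.

## 2. PRELIMINARY

Finite-dimensional spaces carry the Euclidean norm $|\cdot|$, matrices carry the operator norm, and $B^k$ is the closed unit ball of $\mathbb R^k$. The Hausdorff distance is denoted by $d_H$. We write $e=(1,\dots,1)\in\mathbb R^n$, $\mathbf 1=(1,\dots,1)\in\mathbb R^m$, and $D^*=\{\beta:\langle\beta,z\rangle\ge0\text{ for all }z\in D\}$. Set-valued functions have nonempty values on their domains.

**DEFINITION 1.** For a convex cone $C$, a set-valued function $F$ is $C$-*convex* on $E$ if
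$$tF(x)+(1-t)F(x')\subseteq F(tx+(1-t)x')+C\qquad(x,x'\in E,\ 0\le t\le1).$$
The *image set* of $(F,G)$ is the convex set
$$A(F,G)=\bigcup_{x\in E}\big(F(x)+\mathbb R^n_+\big)\times\big(G(x)+D\big).$$

The image set is closed if, for example, $E$ is compact and $F,G$ are upper semicontinuous with compact values. Clearly
$$d_H\big(A(F,G),A(F',G')\big)\le\sup_{x\in E}\big[d_H(F(x),F'(x))+d_H(G(x),G'(x))\big].$$
So a Lipschitz function of the image set is a Lipschitz function of the data.

**DEFINITION 2.** Let $A\subseteq\mathbb R^n\times\mathbb R^m$ be convex. We call $(y,\beta)$ a *Kuhn–Tucker pair of $A$ at $(\lambda,b)$* if $(y,b)\in A$ and
$$\langle\lambda,y\rangle+\langle\beta,b\rangle\le\langle\lambda,y'\rangle+\langle\beta,b'\rangle\qquad\text{for all }(y',b')\in A.\tag{1}$$

**LEMMA 2.1.** *Let $\lambda\in\operatorname{int}\mathbb R^n_+$, and let $(y,\beta)$ be a Kuhn–Tucker pair of $A(F,G)$ at $(\lambda,b)$. Then $\beta\in D^*$, and there exist $x\in E$ and $z\in G(x)\cap(b-D)$ such that $y\in F(x)$, $\langle\beta,z\rangle=\langle\beta,b\rangle$, and*
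$$\langle\lambda,y\rangle+\langle\beta,z\rangle\le\langle\lambda,y'\rangle+\langle\beta,z'\rangle\qquad(x'\in E,\ y'\in F(x'),\ z'\in G(x')).\tag{2}$$
*Moreover, $y$ is a Geoffrion efficient value of $(P_b)$.*

*Proof.* Testing (1) on $\{y\}\times(b+D)$ gives $\beta\in D^*$. Choose $x$, $\bar y\in F(x)$ and $z\in G(x)$ with $y-\bar y\in\mathbb R^n_+$ and $b-z\in D$. Testing (1) at $(\bar y,z)$ gives $\langle\lambda,y-\bar y\rangle+\langle\beta,b-z\rangle\le0$. Both terms are nonnegative, so both vanish. Hence $y=\bar y$, and (2) follows. By (1), $y$ minimizes $\langle\lambda,\cdot\rangle$ over the feasible values of $(P_b)$. Such a minimizer is Geoffrion efficient [7; 9, Theorem 3.12]. ∎

**DEFINITION 3.** Put $v_A(\lambda,b)=\inf\{\langle\lambda,y\rangle:(y,b)\in A\}$. Fix $\lambda_0\in\mathbb R^n$ and $\rho,M>0$. Let $\mathcal A=\mathcal A(\lambda_0,\rho,M)$ be the class of closed convex sets $A\subseteq\mathbb R^n\times\mathbb R^m$ such that
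$$|v_A(\lambda,b)|\le M\qquad\text{whenever }|\lambda-\lambda_0|\le\rho,\ |b|\le\rho.$$
We write $c=|\lambda_0|+\rho+4M/\rho$. Whenever we interpret members of $\mathcal A$ as image sets, we assume $\lambda_0+\rho B^n\subseteq\operatorname{int}\mathbb R^n_+$.

For example, let $D=\mathbb R^m_+$. Suppose that $A(F,G)$ is closed, that $F(E)\subseteq RB^n$, and that $z\le-\rho\mathbf 1$ for some $z\in G(E)$. Then $A(F,G)\in\mathcal A$ with $M=(|\lambda_0|+\rho)R$.

**LEMMA 2.2.** *Let $A,A'\in\mathcal A$, $|\lambda-\lambda_0|\le\rho/2$ and $|b|\le\rho/2$.*

(a) *$(y,\beta)$ is a Kuhn–Tucker pair of $A$ at $(\lambda,b)$ if and only if $y$ is a supergradient of the concave function $v_A(\cdot,b)$ at $\lambda$ and $-\beta$ is a subgradient of the convex function $v_A(\lambda,\cdot)$ at $b$. Such pairs exist, and they satisfy $|\beta|\le4M/\rho$.*

(b) $|v_A(\lambda,b)-v_{A'}(\lambda,b)|\le c\,d_H(A,A')$.

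*Proof.* The set $\{y:(y,b)\in A\}$ is nonempty, closed and convex. So the supergradients in (a) are exactly the minimizers of $\langle\lambda,\cdot\rangle$ on it [13, Corollary 23.5.3]. For such a minimizer, (1) is the subgradient inequality for $-\beta$. Existence and the bound follow from $|v_A|\le M$.

For (b), take a Kuhn–Tucker pair of $A$. By (1),
$$\langle\lambda,y'\rangle+\langle\beta,b'-b\rangle\ge v_A(\lambda,b)\qquad\text{on }A.$$
The same inequality holds on $A'$ with an error of at most $(|\lambda|+|\beta|)d_H(A,A')$. Taking $b'=b$ gives $v_{A'}(\lambda,b)\ge v_A(\lambda,b)-c\,d_H(A,A')$. Now exchange $A$ and $A'$. ∎

**DEFINITION 4.** Let $k,l\ge0$, $d=k+l\ge1$ and $\Omega=B^k\times B^l$. Let $\mathcal S$ be the set of continuous functions $\psi(p,q)$ on $\Omega$ that are convex in $p$ and concave in $q$, with the uniform norm. For $\zeta=(p,q)\in\Omega$, the set $\partial\psi(\zeta)$ consists of all $(\xi,\eta)$ such that
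$$\psi(p',q)\ge\psi(\zeta)+\langle\xi,p'-p\rangle,\qquad\psi(p,q')\le\psi(\zeta)+\langle\eta,q'-q\rangle$$
for all $(p',q')\in\Omega$. We put
$$S(\psi)=\bigcup_{\zeta\in\operatorname{int}\Omega}\partial\psi(\zeta),\qquad J(p,q)=(p,-q).$$

Thus $a\in\partial\psi(\zeta)$ means that $\zeta$ is a saddle point of $\psi-\langle a,\cdot\rangle$. It suffices to check the inequalities near $\zeta$, and $\partial\psi(\zeta)\ne\varnothing$ at interior points. Adding four such inequalities gives
$$\langle J(a-a'),\zeta-\zeta'\rangle\ge0\qquad(a\in\partial\psi(\zeta),\ a'\in\partial\psi(\zeta')).\tag{3}$$

A finite convex–concave function on a product of open convex sets is locally Lipschitz [13, Theorem 35.1]. It is therefore differentiable almost everywhere. We shall also use the minimax theorem for continuous convex–concave functions on products of compact convex sets.

**LEMMA 2.3.** *Let $U_1,U_2$ be nonempty compact convex sets in Euclidean spaces. Let $\Theta(w,u)$ be continuous on $\Omega\times(U_1\times U_2)$, convex in $(w_1,u_1)$ and concave in $(w_2,u_2)$. Put*
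$$\theta(w)=\min_{u_1}\max_{u_2}\Theta(w,u).$$
*Then $\theta\in\mathcal S$. If $a\in\partial\theta(w)$, there is $u$ such that $(w,u)$ is a saddle point of $(w',u')\mapsto\Theta(w',u')-\langle a,w'\rangle$.*

*Proof.* Continuity is clear. The formula for $\theta$ shows convexity in $w_1$. The same formula with min and max exchanged shows concavity in $w_2$.

We may assume $a=0$. By the minimax theorem,
$$\theta(w)=\max_{w_2'}\theta(w_1,w_2')=\min_{u_1}\max_{w_2',u_2'}\Theta\big((w_1,w_2'),(u_1,u_2')\big).$$
Choose $u_1$ attaining this minimum. Then $\Theta\le\theta(w)$ whenever its convex variables equal $(w_1,u_1)$. Symmetrically, there is $u_2$ such that $\Theta\ge\theta(w)$ whenever its concave variables equal $(w_2,u_2)$. Hence $(w,u)$ is a saddle point. ∎

## 3. MAIN RESULTS

We construct a Lipschitz operator $T:\mathcal S\to\mathcal S$ which shrinks the set $S(\psi)$ and lowers its affine dimension. After $d$ steps, one subgradient remains. The operator uses a mean gradient, as the Steiner point does, and an extremal convolution of saddle functions in the sense of McLinden [10]. The essential step is the choice of the function with which we convolve.

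Put
$$r=\frac1{24(d+3)}.$$
Let $\mathbb E$ denote the mean over $z$ uniformly distributed in $rB^d$. For $\psi\in\mathcal S$ define
$$\mu(\psi)=\mathbb E\,\nabla\psi(z),\qquad Q(\psi)=\mathbb E\big[\nabla\psi(z)z^{\mathsf T}\big].$$

**LEMMA 3.1.** *Let $\psi,\psi'\in\mathcal S$, and write $\mu=\mu(\psi)$, $Q=Q(\psi)$.*

(a) *$Q$ is symmetric, and*
$$|\mu(\psi)-\mu(\psi')|\le\frac dr\|\psi-\psi'\|,\qquad\|Q(\psi)-Q(\psi')\|\le2\|\psi-\psi'\|.$$

(b) *$\langle JQu,u\rangle\ge0$ for all $u\in\mathbb R^d$.*

(c) *If $\zeta\in\Omega$, $a\in\partial\psi(\zeta)$ and $|u|\le1$, then*
$$\Big\langle J(a-\mu),\ \zeta-\frac{ru}{d+2}\Big\rangle\ge\frac1r\langle u,QJ\zeta\rangle-2\operatorname{tr}(JQ).\tag{4}$$

*Proof.* Let $\omega$ be uniformly distributed on the unit sphere. The divergence theorem gives
$$\mu=\frac dr\,\mathbb E_\omega[\psi(r\omega)\omega],\qquad Q=d\,\mathbb E_\omega[\psi(r\omega)\omega\omega^{\mathsf T}]-\mathbb E[\psi(z)]\,I.$$
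Since $d\,\mathbb E_\omega[\omega\omega^{\mathsf T}]=I$, this proves (a).

Put $g=J\nabla\psi$. For a unit vector $u$, the reflected point $z'=z-2\langle z,u\rangle u$ has the same distribution as $z$. By (3),
$$0\le\mathbb E\langle g(z)-g(z'),z-z'\rangle=4\langle JQu,u\rangle.$$
This proves (b).

For (c), subtract $\langle\mu,\cdot\rangle$ from $\psi$. This leaves $Q$ unchanged, so we may assume $\mu=0$. Let $\mathbb E_\pm$ be the means with respect to the probability densities $1\pm\langle z,u\rangle/r$. Then
$$\mathbb E_\pm g=\pm\frac{JQu}r,\qquad\mathbb E_\pm z=\pm\frac{ru}{d+2}.$$
Apply (3) to two independent points with the second density. Together with (b), this gives
$$\mathbb E_-\langle g(z),z\rangle\ge\langle\mathbb E_-g,\mathbb E_-z\rangle\ge0.$$
Since $\mathbb E_++\mathbb E_-=2\mathbb E$ and $\mathbb E\langle g(z),z\rangle=\operatorname{tr}(JQ)$, we obtain
$$\mathbb E_+\langle g(z),z\rangle\le2\operatorname{tr}(JQ).$$
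Finally, (3) gives $\mathbb E_+\langle Ja-g(z),\zeta-z\rangle\ge0$. Expanding this inequality proves (4). ∎

Inequality (4) controls $QJ\zeta$. We now choose a singular matrix $P$ which controls the rest of $\zeta$. It must be block diagonal, so that the convex–concave structure is preserved.

For a symmetric matrix $Q$, let $\kappa$ be the larger of the norms of its restrictions to $\mathbb R^k\times\{0\}$ and $\{0\}\times\mathbb R^l$. Then $\kappa\le\|Q\|\le\sqrt2\,\kappa$. Put
$$P=\kappa I-\frac{Q^2+JQ^2J}{2\kappa}=\begin{pmatrix}P_1&0\\0&P_2\end{pmatrix},$$
with $P=0$ if $\kappa=0$.

**LEMMA 3.2.** (a) *$P$ is positive semidefinite, $\|P\|\le\kappa$, and the map $Q\mapsto P$ is $6$-Lipschitz.*

(b) *If $\kappa>0$, there is $u$ with $Pu=0$ and $Qu\ne0$.*

(c) *If $\langle JQu,u\rangle\ge0$ for all $u$, then $\operatorname{tr}(JQ)\le d\kappa$ and*
$$\kappa|\zeta|\le|P\zeta|+6|QJ\zeta|\qquad(\zeta\in\mathbb R^d).\tag{5}$$

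*Proof.* For $\kappa>0$ and $\zeta=(p,q)$ we have
$$\langle P\zeta,\zeta\rangle=\kappa|\zeta|^2-\frac{|Q(p,0)|^2+|Q(0,q)|^2}{\kappa}.\tag{6}$$
This proves the first two assertions of (a). It also proves (b): take a unit vector $u$ in one of the two factors with $|Qu|=\kappa$.

Let $\delta=\|Q-Q'\|$, and suppose $\kappa\ge\kappa'>0$. Then $\kappa-\kappa'\le\delta$ and
$$\Big\|\frac{Q^2}\kappa-\frac{Q'^2}{\kappa'}\Big\|\le\frac{(\|Q\|+\|Q'\|)\delta}\kappa+\frac{\|Q'\|^2\delta}{\kappa\kappa'}\le(2\sqrt2+2)\delta.$$
Hence $\|P-P'\|\le6\delta$. If $\kappa'=0$, then $\|P-P'\|\le\kappa\le\delta$.

For (c), we may assume $\kappa>0$. Write
$$Q=\begin{pmatrix}Q_1&R\\R^{\mathsf T}&-Q_2\end{pmatrix}.$$
Then $\langle JQ\zeta,\zeta\rangle=\langle Q_1p,p\rangle+\langle Q_2q,q\rangle$. So $Q_1$ and $Q_2$ are positive semidefinite, and their norms are at most $\kappa$. This gives the trace bound.

Put $s=|QJ\zeta|$, where $QJ\zeta=(Q_1p-Rq,\ R^{\mathsf T}p+Q_2q)$. We have
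$$|Q_1p|^2+|Q_2q|^2\le\kappa\langle JQ\zeta,\zeta\rangle=\kappa\langle\zeta,QJ\zeta\rangle\le\kappa s|\zeta|$$
and
$$|Rq|^2+|R^{\mathsf T}p|^2\le2\big(|Q_1p|^2+|Q_2q|^2\big)+2s^2.$$
Since $s\le\sqrt2\kappa|\zeta|$, it follows that
$$|Q(p,0)|^2+|Q(0,q)|^2\le3\kappa s|\zeta|+2s^2\le6\kappa s|\zeta|.$$
Substitution in (6) gives (5). ∎

For $\psi\in\mathcal S$, take $\mu=\mu(\psi)$ and the matrix $P$ associated with $Q(\psi)$. For $w=(w_1,w_2)$ and $\zeta=(p,q)$ in $\Omega$, define
$$\Theta_\psi(w,\zeta)=\frac{\psi(\zeta)+\langle\mu,rw-\zeta\rangle}r+\frac{|P_1(rw_1-p)|-|P_2(rw_2-q)|}{r^2}$$
and
$$T\psi(w)=\min_{p\in B^k}\max_{q\in B^l}\Theta_\psi(w,\zeta).$$
By Lemma 2.3, $T\psi\in\mathcal S$.

**LEMMA 3.3.** *Let $K=(18(d+3))^3$. For $\psi,\psi'\in\mathcal S$ the following hold.*

(a) $\|T\psi-T\psi'\|\le K\|\psi-\psi'\|$.

(b) $S(T\psi)\subseteq S(\psi)$.

(c) *Either $S(T\psi)$ is a single point, or its affine hull has smaller dimension than that of $S(\psi)$.*

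*Proof.* Let $\delta=\|\psi-\psi'\|$. Both $|rw_1-p|$ and $|rw_2-q|$ are at most $1+r\le97/96$. Lemmas 3.1(a) and 3.2(a) give
$$|\Theta_\psi-\Theta_{\psi'}|\le\frac{r+\frac32d+25}{r^2}\,\delta\le\frac{9(d+3)}{r^2}\,\delta\le K\delta.$$
This proves (a). For (b) and (c), we distinguish two cases.

*Case 1: $\kappa=0$.* Here $Q=P=0$. So $T\psi(w)=\langle\mu,w\rangle+\text{const}$, and $S(T\psi)=\{\mu\}$. Inequality (4) with $u=0$ says that
$$\langle J(a-\mu),\zeta\rangle\ge0\qquad\text{whenever }a\in\partial\psi(\zeta).$$
Apply it at the points $(tp,0)$ and $(0,tq)$ for $0<t<1$. It shows that $\psi-\langle\mu,\cdot\rangle$ is nondecreasing in $t$ along the first segment and nonincreasing along the second. Hence $\mu\in\partial\psi(0)\subseteq S(\psi)$.

*Case 2: $\kappa>0$.* We first show that, for $w\in\Omega$,
$$\text{every saddle point $\zeta$ of $\Theta_\psi(w,\cdot)$ satisfies }|\zeta|\le\tfrac12.\tag{7}$$
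Apply the convex sum rule [13, Theorem 23.8] in $p$ and in $q$ separately. It gives $\alpha_1\in B^k$ and $\alpha_2\in B^l$ such that
$$a=\mu+\frac1r(P_1\alpha_1,-P_2\alpha_2)\in\partial\psi(\zeta)$$
and
$$\langle P_1\alpha_1,rw_1-p\rangle=|P_1(rw_1-p)|,\qquad\langle P_2\alpha_2,rw_2-q\rangle=|P_2(rw_2-q)|.$$
Since $\|P_i\|\le\kappa$, these equalities imply
$$\langle P_1\alpha_1,p\rangle\le2r\kappa-|P_1p|,\qquad\langle P_2\alpha_2,q\rangle\le2r\kappa-|P_2q|.$$
Consequently
$$\langle J(a-\mu),\zeta\rangle\le4\kappa-\frac{|P\zeta|}r,\qquad r|a-\mu|\le2\kappa.$$
In (4), choose $u$ with $\langle u,QJ\zeta\rangle=|QJ\zeta|$. We obtain
$$|P\zeta|+|QJ\zeta|\le r(6+2d)\kappa.$$
By (5), $\kappa|\zeta|\le12(d+3)r\kappa=\kappa/2$. This proves (7).

Now let $w\in\operatorname{int}\Omega$ and $a'=(\xi,\eta)\in\partial T\psi(w)$. By Lemma 2.3, there is $\zeta$ such that $(w,\zeta)$ is a saddle point of $\Theta_\psi(w',\zeta')-\langle a',w'\rangle$. By (7), $\zeta\in\operatorname{int}\Omega$.

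For small $h$, replace $(w_1,p)$ by $(w_1+h,p+rh)$. This leaves $rw-\zeta$ unchanged, so
$$\psi(p+rh,q)-\psi(p,q)\ge r\langle\xi,h\rangle.$$
The same argument in the concave variables gives the inequality for $\eta$. Hence $a'\in\partial\psi(\zeta)$, which proves (b).

Next replace $w_1$ alone by $w_1\pm h$, where $h$ is small and $P_1h=0$. This gives $\langle a'-\mu,(h,0)\rangle=0$. The second block is treated in the same way. Thus $a'-\mu$ is orthogonal to $\ker P$.

Let $u$ be as in Lemma 3.2(b). We have shown that $\langle\cdot,u\rangle$ is constant on $S(T\psi)$. It is not constant on $S(\psi)$, for otherwise the symmetry of $Q$ would give
$$Qu=\mathbb E\big[\langle\nabla\psi(z),u\rangle z\big]=0.$$
Together with (b), this proves (c). ∎

We can now prove the selection theorem. Put
$$L_d=4\,(18(d+3))^{3d+3}.$$

**THEOREM 3.4.** *There is a map $\sigma:\mathcal S\times\mathbb R^d\to\mathbb R^d$ with the following properties.*

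(i) *$\sigma(\psi,a)\in\partial\psi(\zeta)$ for some $\zeta\in\operatorname{int}\Omega$.*

(ii) *$\sigma(\psi,a)=a$ whenever $a\in\partial\psi(0)$.*

(iii) $|\sigma(\psi,a)-\sigma(\psi',a')|\le L_d\big(\|\psi-\psi'\|+|a-a'|\big)$.

*Proof.* Define
$$\psi_a(w)=4\min_{|u_1|\le1/2}\ \max_{|u_2|\le1/2}\big[\psi(w/4+u)-\langle a,u\rangle\big]\qquad(w\in\Omega).$$
By Lemma 2.3, $\psi_a\in\mathcal S$. Let $w\in\operatorname{int}\Omega$ and $\bar a\in\partial\psi_a(w)$, and take $u$ as in that lemma. Varying $w$ alone shows that $\bar a\in\partial\psi(w/4+u)$. Hence $S(\psi_a)\subseteq S(\psi)$. Also
$$\|\psi_a-\psi'_{a'}\|\le4\big(\|\psi-\psi'\|+|a-a'|\big).$$

Put
$$\sigma(\psi,a)=\mu(T^d\psi_a).$$
By Lemma 3.3, $S(T^d\psi_a)$ is a single point of $S(\psi_a)$. The gradient of $T^d\psi_a$ equals this point almost everywhere, and so does its mean. This proves (i).

If $a\in\partial\psi(0)$, then $u=-w/4$ is a saddle point in the definition of $\psi_a(w)$. Thus $\psi_a(w)=4\psi(0)+\langle a,w\rangle$ and $S(\psi_a)=\{a\}$. This proves (ii).

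Finally, Lemmas 3.1(a) and 3.3(a) bound the Lipschitz constant by $4(d/r)K^d\le4K^{d+1}=L_d$. ∎

The first consequence is a Lipschitz variational principle for zero-sum games.

**THEOREM 3.5.** *Let $U\subseteq\mathbb R^k$ and $V\subseteq\mathbb R^l$ be nonempty compact convex sets, and let $\varepsilon>0$. To each continuous convex–concave function $f$ on $U\times V$ one can assign a point $s(f)\in U\times V$ with the following properties.*

(i) *$s(f)$ is a saddle point of $f(x,u)-\langle t_1,x\rangle-\langle t_2,u\rangle$ for some $t_1,t_2$ with $|t_1|<\varepsilon$ and $|t_2|<\varepsilon$.*

(ii) $|s(f)-s(f')|\le(L_d/\varepsilon)\|f-f'\|_\infty$.

*Given one function $f_0$ and any saddle point $a_0$ of $f_0$, one can also require $s(f_0)=a_0$.*

*Proof.* Put
$$\psi_f(p,q)=\min_{u\in V}\max_{x\in U}\big[\langle p,x\rangle+\langle q,u\rangle-f(x,u)/\varepsilon\big].$$
The bracket is convex in $(p,u)$ and concave in $(q,x)$. So $\psi_f\in\mathcal S$, and $\|\psi_f-\psi_{f'}\|\le\|f-f'\|_\infty/\varepsilon$.

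Let $a\in\partial\psi_f(p,q)$ at an interior point, and take $(x,u)$ from Lemma 2.3. Varying $p$ and $q$ shows that $a=(x,u)$. Varying $x$ and $u$ shows that this is a saddle point of the game in (i), with $(t_1,t_2)=\varepsilon(p,q)$.

If $a_0=(x_0,u_0)$ is a saddle point of $f_0$, then testing with $x_0$ and with $u_0$ gives $a_0\in\partial\psi_{f_0}(0)$. Hence $s(f)=\sigma(\psi_f,a_0)$ has all the required properties. ∎

We return to the problems $(P_b)$.

**THEOREM 3.6.** *Let $0<\varepsilon\le\rho/2$ and $A_0\in\mathcal A$. Let $(y_0,\beta_0)$ be any Kuhn–Tucker pair of $A_0$ at $(\lambda_0,0)$. There is a map $A\mapsto(y(A),\beta(A))$ on $\mathcal A$ with the following properties.*

(i) *$(y(A),\beta(A))$ is a Kuhn–Tucker pair of $A$ at some $(\lambda,b)$ with $|\lambda-\lambda_0|<\varepsilon$ and $|b|<\varepsilon$.*

(ii) $(y(A_0),\beta(A_0))=(y_0,\beta_0)$.

(iii) *The map is Lipschitz for $d_H$, with constant $cL_{n+m}/\varepsilon$.*

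*In particular, if $A=A(F,G)$, then $y(A)$ is a Geoffrion efficient value of $(P_b)$. The multiplier $\beta(A)$ satisfies (2) and complementary slackness exactly.*

*Proof.* On $\Omega=B^m\times B^n$ put
$$\psi_A(p,q)=\varepsilon^{-1}v_A(\lambda_0+\varepsilon q,\varepsilon p).$$
This function is finite and convex–concave on a neighborhood of $\Omega$, so $\psi_A\in\mathcal S$. By Lemma 2.2(a), its subgradients at an interior point $(p,q)$ are exactly the vectors $(-\beta,y)$ for which $(y,\beta)$ is a Kuhn–Tucker pair at $(\lambda_0+\varepsilon q,\varepsilon p)$. By Lemma 2.2(b),
$$\|\psi_A-\psi_{A'}\|\le(c/\varepsilon)\,d_H(A,A').$$
Define $(-\beta(A),y(A))=\sigma\big(\psi_A,(-\beta_0,y_0)\big)$, and apply Theorem 3.4 and Lemma 2.1. ∎

*Remark 1.* The decision space is arbitrary and does not affect the constant. Composing the selection with a Lipschitz family in $\mathcal A$, indexed by any metric space, gives a Lipschitz family of Kuhn–Tucker pairs.

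*Remark 2.* If $E\subseteq\mathbb R^k$, one can select the decision as well, at the price of a small linear term. Suppose that the sets
$$\{(x,y,z):x\in E,\ y\in F(x)+\mathbb R^n_+,\ z\in G(x)+D\}\subseteq\mathbb R^{k+n}\times\mathbb R^m$$
belong to $\mathcal A((0,\lambda_0),\rho,M)$. Theorem 3.6 then selects $(x,y,\beta)$ as a Lipschitz function of these sets. Condition (2) holds with $\langle\xi,x\rangle$ and $\langle\xi,x'\rangle$ added to its two sides, for some $|\xi|<\varepsilon$.

The following examples show that the restrictions in these theorems are needed.

**EXAMPLE 1** (the right-hand side). Let $n=m=1$, $E=[-1,1]$, $D=\mathbb R_+$ and
$$F(x)=\{s\max(t-x,0)\},\qquad G(x)=\{x\},$$
where $0\le s\le1$ and $|t|\le1/2$. The image sets $A_{s,t}$ belong to $\mathcal A(1,1/2,2)$, and $d_H(A_{s,t},A_{s,t'})\le s|t-t'|$. A Kuhn–Tucker pair at $(\lambda,b)$ has $\beta=\lambda s$ if $b<t$, and $\beta=0$ if $b>t$.

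Let $\varepsilon\le1/4$, and consider any selection that satisfies Theorem 3.6(i) and has Lipschitz constant $\Lambda$. Taking $s=1$ and $t=\pm\varepsilon$ gives
$$\Lambda\ge\frac{1-\varepsilon}{2\varepsilon}.$$
So the order $1/\varepsilon$ is optimal.

Suppose that the corresponding right-hand side $b(A)$ were continuous at $A_{0,0}$, with value $b_*$ there. Take $t_\pm=b_*\pm h$, where $0<h\le1/4$. Both sets $A_{s,t_\pm}$ tend to $A_{0,0}$ as $s\to0$. For small $s$, one multiplier is therefore at least $s/2$ and the other is $0$. Hence $s/2\le2\Lambda hs$, which is false for small $h$. Thus $b(A)$ cannot be continuous. In particular it cannot be kept at $0$.

**EXAMPLE 2** (the weight). Let $n=2$ and $\lambda_0=(1,1)$. Let $E$ be a point, with an inactive constraint. Let the value of $F$ be the segment from $0$ to $s(t,-1)$, where $t$ ranges over a compact interval containing all admissible ratios $\lambda_2/\lambda_1$ in its interior. Then $y=0$ if $\lambda_2/\lambda_1<t$, and $y=s(t,-1)$ if $\lambda_2/\lambda_1>t$. The argument of Example 1 applies with $\lambda_2/\lambda_1$ in place of $b$. It shows that if $y(A)$ is Lipschitz, then $\lambda(A)$ cannot be continuous.

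**EXAMPLE 3** (the dimension). For $l=0$, any constant $L$ in Theorem 3.4 is at least $\sqrt d/3$. For $s\in\{-1,1\}^d$ put
$$\psi_s(p)=\sum_{j=1}^d3^{-j}\big|p_j-2s_j/\sqrt d\,\big|.$$
If $s$ and $s'$ agree before the $j$th place, then $\|\psi_s-\psi_{s'}\|\le6\cdot3^{-j}/\sqrt d$.

Suppose $L<\sqrt d/3$. Once $s_1,\dots,s_{j-1}$ are fixed, the $j$th coordinate of $\sigma(\psi_s,0)$ cannot take both values $\pm3^{-j}$ as the other signs vary. Choose $s_j$ so that the value $-s_j3^{-j}$ is never taken, and continue in this way up to $j=d$. For the resulting $s$, the inclusion $\sigma(\psi_s,0)\in\partial\psi_s(p)$ at an interior point forces $s_jp_j\ge2/\sqrt d$ for every $j$. Then $|p|\ge2$, a contradiction.

## 4. DUALITY THEOREMS

Let $D=\mathbb R^m_+$. Consider tuples $(x,\lambda,\beta,y,z)$ which satisfy (2), with
$$x\in E,\quad y\in F(x),\quad z\in G(x),\quad\lambda\in\operatorname{int}\mathbb R^n_+,\quad\beta\in\mathbb R^m_+.$$
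The Mond–Weir and Wolfe duals of $(P_0)$ are the following problems over these tuples:
$$\text{maximize }y,\quad\text{subject to }\langle\beta,z\rangle\ge0;\tag{D1}$$
$$\text{maximize }y+\langle\beta,z\rangle e,\quad\text{subject to }\langle\lambda,e\rangle=1.\tag{D2}$$
We state stationarity in the form (2). In [9] it is split into a sum of subdifferentials by means of the Moreau–Rockafellar theorem.

**LEMMA 4.1.** *Let $\varepsilon>0$ and $|b_0|+\varepsilon\le\rho/2$. For every $A\in\mathcal A$, one can choose a Kuhn–Tucker pair $(y,\beta)$ at some $(\lambda,b)$ with $|\lambda-\lambda_0|<\varepsilon$ and $|b-b_0|<\varepsilon$, in either of the following ways.*

(a) *$(y,\beta)$ is a Lipschitz function of $A$.*

(b) *Provided that $\langle\lambda_0,e\rangle=1$, we have $\langle\lambda,e\rangle=1$, and $(y+\langle\beta,b\rangle e,\ \beta)$ is a Lipschitz function of $A$.*

*The Lipschitz constants are at most $K_0/\varepsilon$, where $K_0$ depends only on $n,m,\lambda_0,\rho,M$.*

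*Proof.* For (a), repeat the proof of Theorem 3.6, using $\sigma(\psi_A,0)$ with
$$\psi_A(p,q)=\varepsilon^{-1}v_A(\lambda_0+\varepsilon q,\ b_0+\varepsilon p).$$

For (b), restrict $q$ to the unit ball of $e^\perp$, and put $(-\beta,\eta)=\sigma(\psi_A,0)$. This pair is Lipschitz in $A$ with constant at most $cL_{n+m}/\varepsilon$. Let $(\lambda,b)$ correspond to an interior point at which it is a subgradient. By the chain rule [13, Theorem 23.9], $\eta$ is the orthogonal projection onto $e^\perp$ of a supergradient $y$ of $v_A(\cdot,b)$ at $\lambda$. Thus $y=\eta+te$ for some $t$, and $(y,\beta)$ is a Kuhn–Tucker pair at $(\lambda,b)$.

The point $(\lambda,b)$ is a saddle point in the formula
$$\tau=\min_{|b'-b_0|\le\varepsilon}\ \max_{\substack{|\lambda'-\lambda_0|\le\varepsilon\\ \langle\lambda',e\rangle=1}}\big[v_A(\lambda',b')+\langle\beta,b'\rangle-\langle\eta,\lambda'\rangle\big].$$
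Evaluating there gives $\tau=t+\langle\beta,b\rangle$. Hence
$$y+\langle\beta,b\rangle e=\eta+\tau e.$$
The formula for $\tau$ does not involve the point $(\lambda,b)$. With Lemma 2.2(b), it gives
$$|\tau-\tau'|\le c\,d_H(A,A')+\rho|\beta-\beta'|+(|\lambda_0|+\rho)|\eta-\eta'|.$$
This proves (b). ∎

In the next two theorems, the pairs $(F,G)$ range over those with $A(F,G)\in\mathcal A$. We assume $0<(1+\sqrt m)\varepsilon\le\rho/2$ and put
$$\gamma=4M(1+\sqrt m)\varepsilon/\rho.$$

**THEOREM 4.2** (Mond–Weir duality). *One can choose a feasible tuple of* (D1) *whose objective value $y$ and multiplier $\beta$ are $(K_0/\varepsilon)$-Lipschitz functions of $A=A(F,G)$, and which satisfies*
$$|\lambda-\lambda_0|<\varepsilon,\qquad z<2\varepsilon\mathbf 1,\qquad v_A(\lambda,0)-\gamma\le\langle\lambda,y\rangle\le v_A(\lambda,0).$$

*Proof.* Apply Lemma 4.1(a) with $b_0=\varepsilon\mathbf 1$, and then Lemma 2.1. We have $0<b<2\varepsilon\mathbf 1$, $z\le b$ and $\langle\beta,z\rangle=\langle\beta,b\rangle\ge0$. So the tuple is feasible.

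Also $\langle\lambda,y\rangle=v_A(\lambda,b)\le v_A(\lambda,0)$. By Lemma 2.2(a), $v_A(\lambda,\cdot)$ has a subgradient at $0$ of norm at most $4M/\rho$. Hence $v_A(\lambda,b)\ge v_A(\lambda,0)-\gamma$. ∎

**THEOREM 4.3** (Wolfe duality). *Let $\langle\lambda_0,e\rangle=1$. One can choose a feasible tuple of* (D2) *whose objective value $w=y+\langle\beta,z\rangle e$ and multiplier $\beta$ are $(K_0/\varepsilon)$-Lipschitz functions of $A(F,G)$. For this tuple, $|\lambda-\lambda_0|<\varepsilon$, the point $x$ is feasible for $(P_0)$, and*
$$0\le y-w\le\gamma e.$$

*Proof.* Apply Lemma 4.1(b) with $b_0=-\varepsilon\mathbf 1$, and then Lemma 2.1. Since $z\le b<0$, the point $x$ is feasible for $(P_0)$. Moreover $w=y+\langle\beta,b\rangle e$, and $0\le-\langle\beta,b\rangle\le|\beta||b|\le\gamma$. ∎

We finish with the Moreau–Rockafellar theorem. Recall from [9] that a linear operator $W$ belongs to the weak subdifferential $\partial_wF(x;y)$, where $y\in F(x)$, if $y-Wx$ is weakly minimal in $\bigcup_{x'}(F(x')-Wx')$.

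For $\mathbb R^n_+$-convex set-valued functions $F_1,F_2$ on convex subsets of $\mathbb R^m$, put
$$A[F_1,F_2]=\{(y,h):y\in F_1(x)+F_2(x+h)+\mathbb R^n_+\text{ for some }x\}.$$

**COROLLARY 4.4.** *Let $\langle\lambda_0,e\rangle=1$ and $0<\varepsilon\le\rho/2$. For the pairs with $A[F_1,F_2]\in\mathcal A$, one can choose $w\in\mathbb R^n$ and a linear operator $W:\mathbb R^m\to\mathbb R^n$, both Lipschitz functions of $A[F_1,F_2]$, with the following property. There exist $x$ and $h$ with $|h|<\varepsilon$, and values $y_1\in F_1(x)$ and $y_2\in F_2(x+h)$, such that*
$$W\in\partial_wF_1(x;y_1),\qquad-W\in\partial_wF_2(x+h;y_2),\qquad w=y_1+y_2+Wh.$$

*Proof.* The set $A[F_1,F_2]$ is the image set for $F(x,x')=F_1(x)+F_2(x')$ and $G(x,x')=\{x'-x\}$, with the cone $D=\{0\}$. Apply Lemma 4.1(b) with $b_0=0$, write $h=b$, and put
$$W=\langle\beta,\cdot\rangle e,\qquad w=y+Wh.$$
By Lemma 2.1, $y=y_1+y_2$ with $y_1\in F_1(x)$ and $y_2\in F_2(x+h)$ for some $x$.

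Since $\langle\lambda,e\rangle=1$, condition (2) separates into two statements. The pair $(x,y_1)$ minimizes $\langle\lambda,y'-Wx'\rangle$ over the graph of $F_1$. The pair $(x+h,y_2)$ minimizes $\langle\lambda,y'+Wx'\rangle$ over the graph of $F_2$. As $\lambda$ is positive, these statements give the two inclusions. ∎
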